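\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\def\R{\mathbb R}
\def\N{\mathbb N}
\def\calB{\mathcal B}
\def\calE{\mathcal E}
\def\calF{\mathcal F}
\def\calG{\mathcal G}
\def\calO{\mathcal O}
\def\calS{\mathcal S}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\WF}{WF}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title[Positive controls and generic wave equations]{Approximate controllability under positivity constraints of generic wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

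\begin{document}

\begin{abstract}
We study approximate controllability in a fixed time, by positive boundary or internal controls, of the wave equation with Dirichlet conditions on a compact manifold of dimension at least two. We prove that, for a residual set of smooth metrics, this property in time $T$ forces every transversally reflected ray of length $T$ to meet the closure of the control region. For the same metrics, if one such ray misses this closure, then no nonzero finite combination of eigenfunctions can be reached exactly in time $T$, even by controls of arbitrary sign, and a boundary control is uniquely determined by the final state that it produces. The same results hold for a residual set of smooth Euclidean domains, with rays of length $2T$ plus the diameter.

For these geometries, approximate controllability by positive controls in some fixed time is therefore equivalent to exact controllability. This equivalence holds up to an arbitrarily small enlargement of the control region. It assumes that geodesics have finite order of contact with the boundary and, for boundary controls, that the controlled part of the boundary is strictly convex. As an application, a generic strictly convex membrane has free vibrations that stay positive on any given compact interior set for any given time.
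\end{abstract}

\maketitle

\section{Introduction}\label{Sec0}

Let $(M,g)$ be a compact connected smooth Riemannian manifold of dimension $n\ge2$, with or without boundary. Put $L=-\Delta_g+m^2$, where $m\ge0$ is a fixed constant and $m>0$ if $\partial M=\emptyset$. The subject of this paper is the control system
\begin{equation}\label{Sys}
\left\lbrace
\begin{array}{ll}
\partial_t^2z+Lz=f & \text{in } (0,T)\times M,\\
z=h & \text{on } (0,T)\times\partial M,\\
z(0)=\partial_tz(0)=0. &
\end{array}
\right.
\end{equation}
The control $u\in L^2((0,T)\times Z)$ acts on a nonempty \emph{control region} $Z$. For boundary control, $Z$ is open in $\partial M$, $(f,h)=(0,u1_Z)$, and the state space is $X=L^2\times H^{-1}$. For internal control, $Z$ is open in $M$, $(f,h)=(u1_Z,0)$, and $X=H^1_0\times L^2$. We write $\Phi_Tu=(z(T),\partial_tz(T))$. In time $T$, the system is called
\begin{itemize}
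\item[1.] \emph{exactly controllable} if $\Phi_T$ is onto $X$;
\item[2.] \emph{approximately controllable} if $\Phi_T$ has dense range;
\item[3.] \emph{approximately controllable with respect to positive controls} if the cone $\{\Phi_Tu:u\ge0\}$ is dense in $X$.
\end{itemize}
The first two properties are well understood. Exact controllability is governed by the geometric control condition: every ray must meet $Z$ within time $T$ (see \cite{BLR,BG,Ralston}). Approximate controllability holds for every $Z$ once $T>2\sup_x\dist(x,Z)$, by Tataru's theorem \cite{Tataru}. We ask which regions have the third property for some $T$.

In finite dimension, controllability by positive controls is described by Brammer's theorem \cite{Brammer}. Criteria in infinite dimension were obtained by Son \cite{Son} under spectral assumptions. Our starting point is the paper of El Gantouh \cite{El}, which proposes frequency domain tests for general boundary control systems and names hyperbolic systems as further candidates. There the control time may depend on the target. In finite dimension this makes no difference. For \eqref{Sys} it is decisive, since with a free time every region works (Remark \ref{Rem}). We do not use the tests of \cite{El}.

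Under the geometric control condition, Pighin and Zuazua \cite{PZ} steered the wave equation between smooth trajectories by positive controls. Without that condition, the dual of our question is a problem of Haraux: is there a time within which every nonzero free wave changes sign on a given open set? See \cite[Section 2]{Har15} and \cite{HK}. The answer is positive for a strip across a rectangle \cite[Proposition 7.1]{Har26}, although some rays never meet the strip. In the same way, sufficiently analytic states can be reached exactly on certain surfaces of revolution where the geometric control condition fails \cite{Allibert}; see also \cite{Lebeau}. These examples suggest that the right condition is much weaker than the geometric control condition.

We show that such examples are exceptional. Our results are the following.
\begin{itemize}
\item[(i)] For a generic smooth metric, a single ray of length $T$ that misses $\overline Z$ rules out approximate controllability with respect to positive controls in time $T$. It also prevents every eigenmode from being reached exactly in time $T$, and for boundary control it makes $\Phi_T$ injective (Theorem \ref{T1}).
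\item[(ii)] The same is true for the flat wave equation on a generic smooth domain of $\R^n$, with a longer ray (Theorem \ref{T2}).
\item[(iii)] For these geometries, under the assumptions {\bf (H1)}--{\bf (H2)} below on the boundary, and up to a small enlargement of $Z$, the third property holds for some $T$ if and only if the first one does (Theorem \ref{T3}).
\end{itemize}
The new content lies in (i) and (ii). The implication from exact controllability to positive controls is essentially contained in \cite{PZ}.

Gaussian beams, which give the necessity of the geometric control condition for exact controllability, do not give (i). They are small on $Z$, but nothing is known about their sign there. Our argument uses a different mechanism. Suppose that a wave is switched on from $Z$ and later switched off. We start from an analytic geometry and put a tiny smooth defect on the ray that misses $\overline Z$. An energy identity shows that the first front of the wave is scattered by the defect. By unique continuation, the scattered front spreads in all directions, so it carries an analytic singularity along a ray that the control never meets. Hence the wave cannot be switched off. A category argument passes from these special geometries to generic ones.

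The main results are stated in Section \ref{Sec1}. Section \ref{Sec2} deals with scattering by a small defect. In Section \ref{Sec3} we prove a generic uniqueness theorem (Theorem \ref{Uniq}) and deduce the main results from it. Section \ref{Sec4} contains applications to membranes and to control from the whole boundary, and an example showing that genericity cannot be dropped. Two auxiliary lemmas are proved in the Appendix.

\section{Main results}\label{Sec1}

We first fix some notation. Put $P=\partial_t^2+L$, and let $\nu$ be the outer normal of $\partial M$. A \emph{free wave} is a solution of $P\varphi=0$ on $\R\times M$ that vanishes on $\partial M$. It can be written as
$$
\varphi=\sum_\lambda e^{i\lambda t}\varphi_\lambda,\qquad L\varphi_\lambda=\lambda^2\varphi_\lambda,
$$
where the frequencies $\lambda\in\R$ stay away from $0$. Let $\calS$ be the space of real free waves for which the sum is finite. A state is called \emph{analytic} if both of its components lie in the domain of $e^{\sigma\sqrt L}$ for some $\sigma>0$. Finite combinations of eigenfunctions are analytic states.

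Set $\calB\varphi=-\partial_\nu\varphi|_Z$ for boundary control and $\calB\varphi=\varphi|_Z$ for internal control. Green's formula gives
\begin{equation}\label{Green}
\langle\partial_tz(T),\varphi(T)\rangle-\langle z(T),\partial_t\varphi(T)\rangle=\int_0^T\!\!\int_Zu\,\calB\varphi .
\end{equation}
By the Hahn--Banach theorem, \eqref{Sys} is approximately controllable with respect to positive controls in time $T$ if and only if, for free waves with data in the dual of $X$,
\begin{equation}\label{Dual}
\calB\varphi\ge0\ \text{ on }(0,T)\times Z\quad\Longrightarrow\quad\varphi=0 .
\end{equation}

A \emph{ray} is a unit speed curve in $M$, defined on a compact interval, which is a geodesic in the interior and meets $\partial M$ finitely many times, always transversally and with specular reflection. A ray can be slightly prolonged. It persists, and varies continuously, under small changes of its initial data and of the metric.

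We consider two spaces of geometries, both with the $C^\infty$ topology. The space $\calG$ consists of all smooth metrics on $M$. If $M$ is the closure of a bounded smooth domain of $\R^n$, the space $\calE$ consists of all smooth embeddings of $M$ into $\R^n$; each embedding gives $M$ the Euclidean metric of its image. Both are open subsets of Fr\'echet spaces, so their residual subsets are dense.

Our first result concerns generic metrics.

\begin{theorem}\label{T1}
There is a residual set $\calG_*\subset\calG$ with the following property. Let $g\in\calG_*$, let $Z$ be any boundary or internal control region, and let $T>0$. Assume that some ray of length $T$ does not meet $\overline Z$. Then:
\begin{itemize}
\item[(i)] There is $\varphi\in\calS$ such that
$$
\varphi>0\ \text{ on }[0,T]\times(\overline Z\setminus\partial M),\qquad
\partial_\nu\varphi<0\ \text{ on }[0,T]\times(\overline Z\cap\partial M).
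$$
In particular, \eqref{Sys} is not approximately controllable with respect to positive controls in time $T$.
\item[(ii)] The range of $\Phi_T$ contains no nonzero analytic state.
\item[(iii)] For boundary control, $\Phi_T$ is injective.
\end{itemize}
\end{theorem}

In the second result the equation has constant coefficients, and only the shape of the domain varies.

\begin{theorem}\label{T2}
There is a residual set $\calE_*\subset\calE$ with the following property. Consider a domain in $\calE_*$, any control region $Z$ and any $T>0$. If there is a ray $\gamma:[-T,T]\to M\setminus\overline Z$ with $\gamma(0)\in\partial M$, then the conclusions {\rm(i)--(iii)} of Theorem \ref{T1} hold. This is the case whenever some ray of length $2T+\diam M$ does not meet $\overline Z$.
\end{theorem}

For the converse, let $K$ be a nonempty compact subset of $\partial M$ (boundary control) or of $M$ (internal control). We assume:
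\begin{itemize}
\item[{\bf (H1)}] no geodesic has a contact of infinite order with $\partial M$;
\item[{\bf (H2)}] for boundary control, $\partial M$ is strictly convex at the points of $K$.
\end{itemize}
Strict convexity always means that the second fundamental form is positive definite. These assumptions are needed only to apply the theorem of Bardos, Lebeau and Rauch. They hold if $\partial M$ is empty or strictly convex.

\begin{theorem}\label{T3}
Consider a geometry in $\calG_*$ or in $\calE_*$, and let {\bf (H1)}--{\bf (H2)} be satisfied. If one of the following statements holds for every control region $Z\supset K$, then so do the others.
\begin{itemize}
\item[(a)] For some $T$, \eqref{Sys} is approximately controllable with respect to positive controls in time $T$.
\item[(b)] For some $T$, the range of $\Phi_T$ contains a nonzero analytic state.
\item[(c)] For some $T$, \eqref{Sys} is exactly controllable in time $T$.
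\item[(d)] For some $T$, every ray of length $T$ meets $Z$.
\end{itemize}
\end{theorem}

\begin{remark}\label{Rem}
The sets $\calG_*$ and $\calE_*$ depend neither on $Z$ nor on $T$. Theorem \ref{T1} also has a consequence for an arbitrary metric $g$: if positive controls give approximate controllability in time $T$ for all metrics near $g$, then every ray of $g$ of length $T$ meets $\overline Z$. Indeed, the existence of a ray missing $\overline Z$ is an open condition.

It is essential that the time is fixed. Suppose that $\calB\varphi\ge0$ on $(-\infty,0)\times Z$, and let $0\le\chi\in C_c^\infty(\R\times Z)$. The function $t\mapsto\iint\chi\,\calB\varphi(t+\cdot)$ is almost periodic, has mean zero, and is nonnegative on a half-line. So it vanishes, and $\varphi=0$ by unique continuation. Thus $\bigcup_{T>0}\{\Phi_Tu:u\ge0\}$ is dense in $X$ for every metric and every $Z$.
\end{remark}

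\section{Scattering by a small defect}\label{Sec2}

We realize $M$ as a compact domain with analytic boundary in a real-analytic manifold (in $\R^n$, when we deal with $\calE$). Metrics and embeddings that are analytic up to the boundary are then dense in $\calG$ and in $\calE$. We use the following known results, in which $\WF_a$ is the analytic wave front set.

\begin{itemize}
\item[{\bf (F1)}] Let the metric be smooth, and let $Pw=0$ on $J\times O$, where $J$ is an open interval and $O$ is open in the interior of $M$. Let $x,y$ be joined in $O$ by a path of length $\ell$. If $w$ vanishes near $[t-R,t+R]\times\{x\}\subset J\times O$ for some $R>\ell$, then $w$ vanishes near $(t,y)$. See \cite{Tataru}.
\item[{\bf (F2)}] Let $F$ be real-analytic near a point $p\in\supp v$, with $dF(p)\ne0$ and $F\ge F(p)$ on $\supp v$ near $p$. Then $(p,dF(p))\in\WF_a(v)$. If $Pv=0$ near $p$ and the metric is analytic, this covector is characteristic for $P$. See \cite[Theorems 8.5.6 and 8.6.1]{Hor}.
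\item[{\bf (F3)}] Let the metric and the boundary be analytic, and let $\gamma$ be a ray. Let $v$ be a smooth solution of $Pv=0$, $v|_{\partial M}=0$, near the graph of $\gamma$. Then the covector $(t,\gamma(t);1,-\dot\gamma(t)^\flat)$ lies in $\WF_a(v)$ either for all or for none of the times $t$ at which $\gamma$ is not reflected. See \cite{Hor71} for the interior, and \cite{Schapira,Sjostrand} for transversal reflection. In the first case we say that $v$ is \emph{singular along} $\gamma$.
\end{itemize}

\begin{definition}\label{Def1}
Let $K\subset M$ be compact and $J=(-\infty,T_1)$, with $T_1\le\infty$. A \emph{wave outside $K$} is a real function $w\in C^\infty(J\times(M\setminus K))$ that solves $Pw=0$, vanishes on $\partial M\setminus K$, and vanishes for all sufficiently negative $t$. Its \emph{first arrival time} is
$$
\tau_w(x)=\inf\big(\{t:(t,x)\in\supp w\}\cup\{T_1\}\big).
$$
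It is \emph{time-analytic} on an open interval $I$ if $t\mapsto w(t)$ is real-analytic from $I$ to $L^2(K')$ for every compact $K'\subset M\setminus K$.
\end{definition}

By {\bf (F1)}, if $x$ and $y$ are joined in $M\setminus K$ by a path of length $\ell$, then
\begin{equation}\label{Lip}
\tau_w(y)\ge\tau_w(x)-\ell .
\end{equation}
This follows first for interior points and paths, and then in general by approximation. So on each component of $M\setminus K$ the function $\tau_w$ is either continuous and finite, or identically $+\infty$.

In the rest of this section we fix an analytic geometry, with metric $g_0$ and operators $L_0$, $P_0$, and a point $x_0\notin K$. In the case of $\calG$, the point $x_0$ is interior and $d$ is the distance of $g_0$. In the case of $\calE$, we identify $M$ with its image, $x_0\in\partial M$, and $d$ is the Euclidean distance. We put $B_r=\{x\in M:d(x,x_0)<r\}$.

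\begin{definition}\label{Def2}
An \emph{$\eps$-defect} at $x_0$ is one of the following perturbations.
\begin{itemize}
\item[(a)] In the case of $\calG$: a metric $g=(1+b)g_0$, with $0\le b\in C_c^\infty(B_\eps)$ and $b\ne0$.
\item[(b)] In the case of $\calE$: a smooth compact domain $M'\subsetneq M$ such that $M\setminus M'$ is relatively compact in $B_\eps$. Functions on $M'$ are extended to $M$ by zero.
\end{itemize}
\end{definition}

We take $\eps$ so small that $\overline{B_{3\eps}}\cap K=\emptyset$ and that any two points of $B_{3\eps}$ are joined in $B_{3\eps}$ by a path of length at most $7\eps$. Let $w$ be a wave outside $K$ for the perturbed geometry, and put
$$
t_1=\inf\{t:w(t)\not\equiv0\text{ on }B_{3\eps}\}.
$$
On $M\setminus K$, the distribution $P_0w$ is smooth in $t$ with values in $H^{-1}$, and it is supported in $[t_1,\infty)\times B_\eps$. Extend it by zero to $M$ and call it $\sigma$. The \emph{scattered wave} $v\in C^\infty(J;H^1_0(M))$ is the solution of $P_0v=\sigma$ that vanishes for $t<t_1$. The \emph{incident wave} is $w_0=w-v$. By elliptic regularity, for the unperturbed geometry $w_0$ is a wave outside $K$, and $v$ is a wave outside $\overline{B_\eps}$.

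The next lemma says that a defect is never invisible to the first front. Its proof is a time-domain form of the energy identity that excludes purely imaginary transmission eigenvalues in scattering theory, cf. \cite{CCG}.

\begin{lemma}\label{Visible}
If $t_1+32\eps\in J$, then $v$ does not vanish identically on
$$
(-\infty,t_1+32\eps)\times(B_{3\eps}\setminus\overline{B_\eps}).
$$
\end{lemma}

\begin{proof}
Suppose that it does. Choose $\chi\in C^\infty(\R)$ supported in $(-\infty,t_1+32\eps)$, with $\chi=1$ for $t\le t_1+16\eps$. For $s\ge1$ define on $B_{3\eps}$
$$
W=\int e^{-s(t-t_1)}\chi(t)w(t)\,dt .
$$
Define $V$ and $W_0=W-V$ in the same way from $v$ and $w_0$. The three waves vanish on $B_{3\eps}$ for $t<t_1$, so $W,V,W_0$ are bounded in $H^1(B_{3\eps})$, uniformly in $s$. By our assumption $V$ is supported in $\overline{B_\eps}$. Since $P(\chi w)=\chi''w+2\chi'\partial_tw$, and likewise for $w_0$,
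\begin{equation}\label{Ell}
(s^2+L)W=O(e^{-16\eps s}),\qquad(s^2+L_0)W_0=O(e^{-16\eps s})
\end{equation}
in $L^2(B_{3\eps})$. In case (b), the first relation holds on $B_{3\eps}\cap M'$.

Let $\mathfrak a_0$ be the bilinear form of $s^2+L_0$, integrated over $B_\eps$, and let $\mathfrak a$ be that of $s^2+L$. In case (b), $\mathfrak a(W,W)=\mathfrak a_0(W,W)$. In case (a), since $n\ge2$,
\begin{align*}
\mathfrak a(W,W)&=\int_{B_\eps}\Big((1+b)^{\frac n2-1}|\nabla W|_{g_0}^2+(1+b)^{\frac n2}(s^2+m^2)W^2\Big)\,d{\rm vol}_{g_0}\\
&\ge\mathfrak a_0(W,W)+\int bW^2\,d{\rm vol}_{g_0}.
\end{align*}
Take $\vartheta\in C_c^\infty(B_{3\eps})$ equal to $1$ on $B_{2\eps}$. Test the two relations \eqref{Ell} with $\vartheta W$ and $\vartheta W_0$ respectively, and subtract. Outside $B_\eps$ the integrands coincide, so
$$
\mathfrak a(W,W)-\mathfrak a_0(W_0,W_0)=O(e^{-16\eps s}).
$$
Testing the second relation with $V$ gives $\mathfrak a_0(W_0,V)=O(e^{-16\eps s})$. As $W=W_0+V$, we obtain
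$$
\big[\mathfrak a(W,W)-\mathfrak a_0(W,W)\big]+\mathfrak a_0(V,V)=O(e^{-16\eps s}),
$$
and both terms on the left are nonnegative. Put $D=\{b>\frac12\max b\}$ in case (a) and $D=M\setminus M'$ in case (b). This is a nonempty open subset of $B_\eps$, and
$$
\|V\|_{L^2(B_{3\eps})}+\|W\|_{L^2(D)}=O(e^{-8\eps s}).
$$
A continuous, compactly supported function on $[0,\infty)$ whose Laplace transform is $O(e^{-cs})$ as $s\to+\infty$ vanishes on $[0,c]$, see \cite[Lemma 4.1.1]{Pazy}. Hence, for $t<t_1+8\eps$, we have $v=0$ on $B_{3\eps}$ and $w_0=w=0$ on $D$. By \eqref{Lip}, $w_0$ vanishes on $B_{3\eps}$ for $t<t_1+\eps$. Then so does $w=w_0+v$, which contradicts the definition of $t_1$.
\end{proof}

We can now show that a defect on an uncontrolled ray leaves a permanent trace.

\begin{proposition}\label{Key}
Let $\alpha<0<4\eta<\beta$. Let $\gamma:[\alpha-4\eta,\beta+4\eta]\to M\setminus K$ be a ray of $g_0$ that passes through $x_0$ at time $0$ and at no other time. If $\eps$ is small enough, then for no $\eps$-defect at $x_0$ is there a wave $w$ outside $K$, on $J=(-\infty,\beta+\eta)$, such that:
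\begin{itemize}
\item[(i)] $w=0$ for $t<\alpha$;
\item[(ii)] $|t_1|\le2\eta$;
\item[(iii)] $w$ is time-analytic on a subinterval of $(\beta,\beta+\eta)$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $w$ exists. All constants below depend only on $g_0$, $\gamma$, $K$ and $\eta$. In particular they depend neither on $w$ nor on the defect.

Fix a small $r\in(0,\eta)$, put $y=\gamma(r)$, and fix a small closed ball $Y\not\ni x_0$ centered at $y$. We choose them so that $d(\cdot,x_0)$ and $d(\cdot,y)^2$ are analytic near $Y$, and so that the minimizing segments from $x_0$ to the points of $Y$ lie, apart from $x_0$, in the interior of $M$. When $x_0\in\partial M$, we also require these segments to be transversal to $\partial M$, as $\gamma$ is.

\emph{Step 1: the scattered front.} By the finite speed of propagation, $\tau_v(x)\ge t_1+d(x,x_0)-\eps$ on $Y$. By Lemma \ref{Visible}, there is $x'\in B_{3\eps}\setminus\overline{B_\eps}$ with $\tau_v(x')\le t_1+32\eps$. Since $n\ge2$, we can join $x'$ to any $x\in Y$ in $M\setminus\overline{B_\eps}$ by a path of length at most $d(x,x_0)+C\eps$: first go around $B_\eps$, then follow the segment. So \eqref{Lip}, applied to $v$, yields
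\begin{equation}\label{Front}
|\tau_v(x)-t_1-d(x,x_0)|\le C\eps,\qquad x\in Y .
\end{equation}

\emph{Step 2: a singularity in the direction of $\gamma$.} Put $\Psi(x)=d(x,x_0)-d(x,y)^2$. Let $x_\eps$ minimize $\tau_v-\Psi$ on $Y$, and let $t_\eps=\tau_v(x_\eps)$. Comparing with the value at $y$ and using \eqref{Front}, we get
$$
d(x_\eps,y)=O(\sqrt\eps),\qquad t_\eps=t_1+r+O(\sqrt\eps).
$$
For small $\eps$, the point $x_\eps$ is interior to $Y$, $t_\eps<\beta$, and $(t_\eps,x_\eps)\in\supp v$. The function $t-\Psi(x)$ has a local minimum on $\supp v$ at this point. By {\bf (F2)},
\begin{equation}\label{Sing}
(t_\eps,x_\eps;1,-d\Psi(x_\eps))\in\WF_a(v),\qquad|\nabla\Psi(x_\eps)|=1 .
\end{equation}
Let $\gamma_\eps$ be the trajectory of the unperturbed geometry that is at $x_\eps$ at time $t_\eps$, with velocity $\nabla\Psi(x_\eps)$. Since $\nabla\Psi(y)=\dot\gamma(r)$, these data are within $O(\sqrt\eps)$ of $(\gamma(r),\dot\gamma(r))$. So, for small $\eps$, $\gamma_\eps$ is a ray on $[\alpha-\eta,\beta+\eta]$, uniformly close to $\gamma(\cdot-t_1)$. In particular it misses $K$. It also misses $\overline{B_\eps}$ for $t\ge t_\eps$, because $\gamma([r,\beta+4\eta])$ is at positive distance from $x_0$.

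\emph{Step 3: propagation.} By \eqref{Sing} and {\bf (F3)}, $v$ is singular along $\gamma_\eps$ for $t_\eps\le t<\beta+\eta$. The incident wave $w_0$ solves the unperturbed problem near the whole of $\gamma_\eps$ and vanishes for $t<\alpha$. By {\bf (F3)}, it is not singular along $\gamma_\eps$. Hence $w=w_0+v$ is not analytic at $(t,\gamma_\eps(t))$ for any $t\in(\beta,\beta+\eta)$ other than the reflection times.

Near these points $P_0w=0$, so $(L_0-\partial_t^2)^kw=(-2)^k\partial_t^{2k}w$. For $t$ in the interval given by (iii), the local $L^2$ norms of these functions are at most $A^{k+1}(2k)!$ for some $A$. The theorem of elliptic iterates \cite{KN} shows that $w$ is analytic there. This is a contradiction.
\end{proof}

\section{Proof of the main results}\label{Sec3}

\subsection{A generic uniqueness theorem}
We treat $\calG$ and $\calE$ together. A point is called \emph{admissible} if it is interior, in the case of $\calG$, or if it lies on $\partial M$, in the case of $\calE$.

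\begin{proposition}\label{Baire}
There are residual sets $\calG_*\subset\calG$ and $\calE_*\subset\calE$ on which the following holds. Let $K$ be compact, let $\alpha<0<\beta$, and let $\gamma:[\alpha,\beta]\to M\setminus K$ be a ray with $\gamma(0)$ admissible. Let $w$ be a wave outside $K$, on $J=\R$, that vanishes for $t<\alpha$ and is time-analytic near $t=\beta$. Then $\tau_w(\gamma(0))\ne0$.
\end{proposition}

\begin{proof}
Fix a countable base of open sets of $M$, and a reference metric with which to compute norms. Consider the countably many tuples $\mathfrak p=(K,B,\alpha,\beta,\eta,N)$ in which $K$ is a finite union of closures of basic sets, $B$ is a basic set with $\overline B\cap K=\emptyset$, the numbers $\alpha<0<4\eta<\beta$ are rational, and $N\in\N$.

Let $\calO_{\mathfrak p}$ be the set of geometries such that:
\begin{itemize}
\item there is a ray $\gamma:[\alpha-4\eta,\beta+4\eta]\to M\setminus K$ with $\gamma(0)\in B$ admissible;
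\item the diameter of $B$ for the path distance of $M\setminus K$ is less than $\eta$.
\end{itemize}
This set is open. Let $\calF_{\mathfrak p}$ be the set of geometries for which there is a real $w\in H^1((-\infty,\beta+\eta)\times M)$, of norm at most $N$, such that:
\begin{itemize}
\item $Pw=0$ on $M\setminus K$, $w=0$ on $\partial M$, and $w=0$ for $t<\alpha$;
\item $w=0$ on $(-\infty,-\eta)\times B$, and $\|w\|_{L^2((-\eta,\eta)\times B)}\ge1/N$;
\item $\|\partial_t^kw\|_{L^2((\beta,\beta+\eta)\times M)}\le N^{k+1}k!$ for all $k\ge0$.
\end{itemize}
This set is closed. Indeed, along a convergent sequence of geometries, a subsequence of the functions $w$ converges weakly in $H^1$ and strongly in $L^2$, and all the conditions pass to the limit.

We claim that $\calO_{\mathfrak p}\cap\calF_{\mathfrak p}$ is nowhere dense. Otherwise it contains a nonempty open set $\mathcal U$. By Lemma \ref{Simple}, $\mathcal U$ contains an analytic geometry with a ray $\gamma$ as above that passes through $x_0=\gamma(0)$ only once. Fix $\eps$ so small that Proposition \ref{Key} applies and $B_{3\eps}\subset B$. For this $\eps$ there are $\eps$-defects arbitrarily close to the analytic geometry. In case (a), we take $b$ small. In case (b), we push $\partial M$ inwards by a diffeomorphism that is close to the identity and is supported in the Euclidean ball of radius $\eps$ about $x_0$.

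Choose such a defect in $\mathcal U$, and let $w$ be the function provided by $\calF_{\mathfrak p}$. Mollify $w$ in time, with a kernel supported in a very short interval $(0,\delta)$. By elliptic regularity, the result is a wave outside $K$. It vanishes for $t<\alpha$ and is time-analytic on $(\beta+\delta,\beta+\eta)$. It vanishes on $(-\infty,-\eta)\times B$, but not identically on $(-\eta,\eta)\times B$. By \eqref{Lip}, its first arrival time lies in $[-\eta,2\eta]$ at every point of $B$. So $|t_1|\le2\eta$, which contradicts Proposition \ref{Key}. This proves the claim.

Let $\calG_*$, respectively $\calE_*$, be the complement of $\bigcup_{\mathfrak p}(\calO_{\mathfrak p}\cap\calF_{\mathfrak p})$. Suppose that $K,\gamma,w$ are as in the statement and that $\tau_w(\gamma(0))=0$. Prolong $\gamma$ slightly. Choose $K'$ in our countable family, disjoint from $\gamma$ and containing a neighborhood of $K$. Multiply $w$ by a smooth function of $x$ that vanishes near $K$ and equals $1$ outside $K'$. Then choose, in this order, rational numbers $\alpha'\le\alpha$ and $\beta'$ close to $\alpha$ and $\beta$, a small rational $\eta$, a small basic neighborhood $B$ of $\gamma(0)$, and a large $N$. Since $\tau_w$ is continuous, the geometry lies in $\calO_{\mathfrak p}\cap\calF_{\mathfrak p}$ for $\mathfrak p=(K',B,\alpha',\beta',\eta,N)$. So it is not in $\calG_*$ or $\calE_*$.
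\end{proof}

The next theorem says that, generically, a wave that has entered the part of $M\setminus K$ containing a long ray cannot be switched off in time $T$. It does not depend on how the wave is produced in $K$.

\begin{theorem}\label{Uniq}
Let $K\subset M$ be compact and $T>0$. Assume that either
\begin{itemize}
\item[(a)] the geometry is in $\calG_*$, and $\gamma:[0,T]\to M\setminus K$ is a ray; or
\item[(b)] the geometry is in $\calE_*$, and $\gamma:[-T,T]\to M\setminus K$ is a ray with $\gamma(0)\in\partial M$.
\end{itemize}
Let $O$ be the component of $M\setminus K$ that contains $\gamma$. If a wave $w$ outside $K$ vanishes for $t<0$ and is time-analytic on $(T,\infty)$, then $w=0$ on $\R\times O$.
\end{theorem}

\begin{proof}
Suppose not. Then $\tau_w$ is finite and continuous on $O$. If $\tau_w(x)>T$ at some $x\in O$, time-analyticity shows that $w$ vanishes near $x$ for all times, which is impossible. So $0\le\tau_w\le T$ on $O$. Prolong $\gamma$ in $O$ by $2\delta$ at both ends.

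In case (b), put $\tau_*=\tau_w(\gamma(0))$. The wave $w(\cdot+\tau_*)$ and the ray $\gamma$ contradict Proposition \ref{Baire}, with $\alpha=-\tau_*-\delta$ and $\beta=T-\tau_*+\delta$.

In case (a), the continuous function $q(t)=t-\tau_w(\gamma(t))$ satisfies $q(-\delta)\le-\delta$ and $q(T+\delta)\ge\delta$. So there is $t_*\in(-\delta,T+\delta)$, not a reflection time, with $|q(t_*)|<\delta$. Put $\tau_*=\tau_w(\gamma(t_*))$, and define $\alpha,\beta$ as before. Then
$$
[\alpha,\beta]+t_*=[q(t_*)-\delta,\,T+q(t_*)+\delta]\subset[-2\delta,T+2\delta].
$$
The wave $w(\cdot+\tau_*)$ and the ray $\gamma(\cdot+t_*)$ contradict Proposition \ref{Baire}.
\end{proof}

\begin{remark}\label{Weak}
Theorem \ref{Uniq} also applies to the weak solutions $z\in C(\R;L^2(M))$ produced by $L^2$ boundary or internal controls supported in $[0,T]\times K$. Indeed, by local elliptic regularity, their mollifications in time are waves outside $K$. Mollification increases $T$ slightly, which is harmless because the ray can be prolonged.
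\end{remark}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}
Put $K=\overline Z$. Let $\gamma$ be the given ray, and let $O$ be its component in $M\setminus K$.

\emph{Proof of {\rm(ii)} and {\rm(iii)}.} Suppose that $\Phi_Tu$ is an analytic state, possibly zero. Extend $u$ by zero outside $(0,T)$. The solution $z$ vanishes for $t<0$, and on $(T,\infty)$ it is a time-analytic free wave. By Theorem \ref{Uniq} and Remark \ref{Weak}, $z=0$ on $\R\times O$. By {\bf (F1)}, a free wave that vanishes on $(T,\infty)\times O$ is zero. Hence $\Phi_Tu=0$, which proves (ii). For boundary control, $O$ contains the whole interior of $M$. So $z=0$, and its boundary value $u$ is zero. This proves (iii).

\emph{Proof of {\rm(i)}.} We use the duality between uniqueness and Runge approximation, which goes back to Lax \cite{Lax}. Choose an open set $U\supset K$ whose closure misses $\gamma$, and let $O'$ be the component of $M\setminus\overline U$ that contains $\gamma$. Choose $\delta>0$ so small that, after prolonging $\gamma$, Theorem \ref{Uniq} applies to $\overline U$ and $T+2\delta$. Let $\rho\ge0$ be a nonzero smooth function with compact support in $O'\setminus\partial M$, and let $\psi$ solve
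$$
L\psi=\rho,\qquad\psi|_{\partial M}=0 .
$$
By the strong maximum principle and Hopf's lemma, $\psi>0$ in the interior of $M$ and $\partial_\nu\psi<0$ on $\partial M$. We regard $\psi$ as a function of $(t,x)$ that does not depend on $t$.

We claim that $\psi$ lies in the closure of $\calS$ in $L^2(Q)$, where $Q=(-\delta,T+\delta)\times U$. Let $f\in L^2(Q)$ be orthogonal to $\calS$, and let $w$ be the solution of $Pw=f$, $w|_{\partial M}=0$, that vanishes for $t<-\delta$. By \eqref{Green}, $w$ also vanishes for $t>T+\delta$. So $w=0$ on $\R\times O'$, by Theorem \ref{Uniq} and Remark \ref{Weak}. Therefore
$$
\int_Qf\psi=\int_{\R\times M}w\,P\psi=\int_{\R\times M}w\rho=0,
$$
and the claim follows.

Take $\varphi_j\in\calS$ with $\varphi_j\to\psi$ in $L^2(Q)$, and take $\zeta\in C_c^\infty((-\delta,\delta))$ with integral $1$. Then $\zeta*\varphi_j\in\calS$. The functions $r_j=\zeta*\varphi_j-\psi=\zeta*(\varphi_j-\psi)$ solve the homogeneous Dirichlet problem on $\R\times U$. Hence, for every $k$,
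$$
L^kr_j=(-1)^k\zeta^{(2k)}*(\varphi_j-\psi)\longrightarrow0\qquad\text{in }C([0,T];L^2(U)),
$$
and these functions vanish on $U\cap\partial M$. By local elliptic estimates, $r_j(t)\to0$ in $C^1$ on a neighborhood of $K$, uniformly for $t\in[0,T]$. Since $r_j$ vanishes on $\partial M$ and $\partial_\nu\psi<0$, for large $j$ we have $|r_j|\le\psi/2$ on $[0,T]\times K$ and $|\partial_\nu r_j|\le|\partial_\nu\psi|/2$ on $[0,T]\times(K\cap\partial M)$. So $\varphi=\zeta*\varphi_j$ has the required signs, and \eqref{Dual} fails.

Finally, in a Euclidean domain every ray of length $\diam M$ contains a boundary point. Applied to the middle part of a ray of length $2T+\diam M$, this gives the last sentence of Theorem \ref{T2}.
\qed

\subsection{Proof of Theorem \ref{T3}}
Given $Z\supset K$, choose a control region $Z_0\supset K$ with $\overline{Z_0}\subset Z$. For boundary control, take it so small that $\partial M$ is strictly convex on $\overline{Z_0}$.

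If (a) or (b) holds for $Z_0$, then by Theorems \ref{T1} and \ref{T2} all sufficiently long rays meet $\overline{Z_0}$. This gives (d) for $Z$.

Suppose that (d) holds for $Z_0$, with time $T$. Under {\bf (H1)}, the generalized geodesic flow of Melrose and Sj\"ostrand is uniquely defined and continuous \cite[Section 24.3]{Hor}. Almost every initial datum generates rays of all lengths \cite[Section 1.3]{SV}. So every generalized geodesic of length $T$ is a uniform limit of rays, and therefore meets $\overline{Z_0}\subset Z$. For boundary control it does so at a nondiffractive point, by strict convexity. This is the geometric control condition for $Z$ in any time larger than $T$. It implies exact controllability in that time, see \cite{BLR} and, for internal control, also \cite{LLTT}. This gives (c) for $Z$.

Clearly (c) implies (b). By Lemma \ref{Converse}, (c) for $Z_0$ implies (a) for $Z$.
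\qed

\section{Application}\label{Sec4}

\subsection{Vibrating membranes}
Let $m=0$, and let $M=\overline\Omega\subset\R^n$ be strictly convex. Such domains form an open subset of $\calE$.

\begin{corollary}\label{Cor1}
Let $\Omega$ be a strictly convex domain in $\calE_*$. For every compact $K\subset\Omega$ and every $T>0$, some finite sum of normal modes of $\Omega$ is strictly positive on $[0,T]\times K$. No $L^2$ control supported in $[0,T]\times K$ drives the membrane from rest to a nonzero finite combination of eigenfunctions.
\end{corollary}

\begin{proof}
Geodesics of $\partial\Omega$ are generalized geodesics of $\overline\Omega$. As in the proof of Theorem \ref{T3}, they are uniform limits of rays on each compact interval. So there are arbitrarily long rays that miss a fixed neighborhood of $K$, and Theorem \ref{T2} applies.
\end{proof}

Thus, for a generic strictly convex membrane, Haraux's question has a negative answer for every region with compact closure in $\Omega$, however large. For $Z=\Omega$ the answer is positive, as one sees by projecting onto the first eigenfunction.

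\begin{example}
Let $\Omega$ be as in Corollary \ref{Cor1}, and let $Z\subset\partial\Omega$ be a control region whose closure omits the two endpoints of a longest chord. A ray bounces along this chord forever. By Theorem \ref{T2}, for every $T$, positive boundary controls do not give approximate controllability in time $T$, and $\Phi_T$ is injective. This is so even if $Z$ covers all of $\partial\Omega$ except two arbitrarily small caps.
\end{example}

\subsection{Control from the whole boundary}
For a string, the boundary input map is injective before a critical time and surjective after it. Generic metrics show the same alternative in every dimension.

\begin{corollary}\label{Cor2}
Let $g\in\calG_*$, let $\partial M$ be nonempty and strictly convex, and let $Z=\partial M$. Let $T_g\in(0,\infty]$ be the supremum of the lengths of the geodesic segments in the interior of $M$. If $T<T_g$, then $\Phi_T$ is injective and its range contains no nonzero analytic state. If $T>T_g$, then $\Phi_T$ is surjective.
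\end{corollary}

\begin{proof}
The first statement is Theorem \ref{T1}, and the second is the theorem of \cite{BLR}.
\end{proof}

The Euclidean metric on an ellipse does not obey this alternative. A short plane pulse can be sent across the ellipse and absorbed in any time larger than the minor axis, whereas $T_g$ is the major axis. This argument works for every nearby convex domain. It shows that a ray of length $T$ would not be enough in Theorem \ref{T2}.

\subsection{The role of genericity}
\begin{example}
Let $M=S^1\times M_1$ carry a product metric, with $M_1$ closed, and let $Z=I\times M_1$ for an open arc $I$ that is not dense. Then there are rays of all lengths that miss $\overline Z$. Let $\varphi$ be a free wave that is nonnegative on $(0,T)\times Z$. We argue as in \cite[Section 7]{Har26}. The average of $\varphi$ over $M_1$ is a free wave on $S^1$, nonnegative on $(0,T)\times I$. The wave equation on $S^1$ is exactly controllable from any arc, and Lemma \ref{Converse} holds in dimension one. So the average vanishes if $T$ is large enough, independently of $\varphi$. Then $\varphi=0$ on $(0,T)\times Z$, and $\varphi=0$ by {\bf (F1)}. Thus \eqref{Dual} holds, and the product metric is not in $\calG_*$.
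\end{example}

\section{Conclusions}
For generic smooth metrics and generic smooth Euclidean domains, we have shown that a sufficiently long ray missing the closure of the control region prevents approximate controllability by positive controls in a fixed time. It also prevents exact control to any eigenmode. Under {\bf (H1)}--{\bf (H2)}, and up to a small enlargement of the region, both properties are therefore equivalent to the geometric control condition. For these geometries the constraint $u\ge0$, which is harmless when the time is free, makes approximate controllability in a fixed time as demanding as exact controllability.

The category argument does not decide the question for an individual geometry. In particular it says nothing about the flat square of \cite[Problem 2.1]{Har15}. We have also not determined the minimal time for positive controls when the geometric control condition holds; for generic metrics, Theorem \ref{T1} gives only a lower bound.

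\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{lemma}{0}

The first lemma provides the rays used in the proof of Proposition \ref{Baire}.

\begin{lemma}\label{Simple}
Every nonempty open set $\mathcal U\subset\calO_{\mathfrak p}$ contains an analytic geometry with a ray $\gamma:[\alpha-4\eta,\beta+4\eta]\to M\setminus K$ such that $\gamma(0)\in B$ is admissible and $\gamma(t)\ne\gamma(0)$ for $t\ne0$.
\end{lemma}

\begin{proof}
The required property of the ray is open, and analytic geometries are dense. So it is enough to find a smooth geometry in $\mathcal U$ with this property. Start from any geometry in $\mathcal U$ and its ray $\gamma$, slightly prolonged so that small shifts of time are allowed. All the perturbations below can be taken arbitrarily small.

\emph{The case of $\calE$.} Let $x_1,\dots,x_k$ be the successive reflection points. Suppose that $x_1,\dots,x_{j-1}$ are distinct and that $x_j$ is one of them. Tilt the boundary slightly in a small neighborhood of $x_{j-1}$, keeping this point fixed. This does not change $x_1,\dots,x_{j-1}$. It changes the direction in which the ray leaves $x_{j-1}$, and so it moves $x_j$ off this finite set. After finitely many steps all the reflection points are distinct, which is enough.

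\emph{The case of $\calG$.} Since $n\ge2$, the initial data that lead to a normal reflection lie on finitely many submanifolds of positive codimension. So we may assume that $\gamma$ has no normal reflection, and this persists under small perturbations. Then $\gamma$ never passes through a point twice with opposite velocities, since by reversibility it would have a normal reflection halfway. If it passes through a point twice with the same velocity, it is periodic. Intersections of geodesic arcs with nonparallel velocities are isolated. Hence, unless $\gamma$ is periodic with period at most its length, it has finitely many self-intersections, and a small shift of time finishes the proof.

Suppose now that $\gamma$ is periodic, with least period $\ell$ at most its length. By the same argument, there is a short interior arc, not containing the starting point, that $\gamma$ visits only once per period. Let $e(t)$ be a parallel unit normal field along this arc. Choose $b\in C^\infty(M)$, supported near the arc, with $b=0$ and $\nabla b=\kappa(t)e(t)$ along $\gamma$, where $\kappa\ge0$ is nonzero and has short support. Consider the trajectory of $e^{2\delta b}g$ with the same initial data. Its first variation $\xi$ in $\delta$ is normal to $\gamma$ and solves
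$$
\xi''+R(\xi,\dot\gamma)\dot\gamma=\kappa e,
$$
with zero data before the arc. As the support of $\kappa$ is short, $\xi'\ne0$ just after it. So, for small $\delta\ne0$, the new trajectory leaves the old closed orbit in phase space. It then moves in the unperturbed metric until it comes back near the arc, so it does not close up at a time near $\ell$. Being close to $\gamma$, it can close up only at times near multiples of $\ell$. If it is still periodic, its least period is therefore at least $3\ell/2$. After finitely many steps we are in the previous case.
\end{proof}

The second lemma holds for every smooth metric and in every dimension. In the setting of \cite{PZ} it can be deduced from Theorems 1.2 and 1.4 of that paper. We give a short direct proof.

\begin{lemma}\label{Converse}
Let $Z_0,Z$ be control regions of the same type, with $\overline{Z_0}\subset Z$. If \eqref{Sys} is exactly controllable from $Z_0$ in some time $T_0$, then \eqref{Dual} holds for $Z$ and all large $T$.
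\end{lemma}

\begin{proof}
Write $\|\varphi\|_s^2=\sum_\lambda|\lambda|^{2s}\|\varphi_\lambda\|_{L^2}^2$ and $Q_0=(1,T_0+1)\times Z_0$. Exact controllability gives $\|\varphi\|_0\le C\|\calB\varphi\|_{L^2(Q_0)}$. Take $0\le\chi_0\in C_c^\infty((0,T_0+2))$ equal to $1$ near $[1,T_0+1]$, and put
$$
Y(\varphi)=\int_\R\int_{Z_0}\chi_0(t)\,|\calB\varphi| .
$$
Let $\varphi\in\calS$ and $\mu\ge1$. Put $\varphi^\mu=\theta(D_t/\mu)\varphi$, where $\theta\in C_c^\infty(\R)$ is even and equal to $1$ on $[-1,1]$. By Sobolev's inequality, $\|\calB\varphi^\mu\|_{L^\infty}\le C\mu^k\|\varphi^\mu\|_0$ for some $k$. Together with the observability inequality, this yields
$$
\|\varphi^\mu\|_0\le C\mu^k\|\calB\varphi^\mu\|_{L^1(Q_0)} .
$$
The operators $\theta(D_t/\mu)$ are uniformly bounded on $L^1(\R)$. For $t\in[1,T_0+1]$, integration by parts gives $\theta(D_t/\mu)[(1-\chi_0)e^{i\lambda\cdot}](t)=O(\mu^{-N}|\lambda|^{-N})$ for every $N$. Hence, with $l=k+1$ and by Weyl's law,
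$$
\|\varphi^\mu\|_0\le C\mu^kY(\varphi)+C\mu^{-1}\|\varphi\|_{-l}.
$$
A dyadic decomposition gives
$$
\|\varphi\|_{-l}\le C\|\varphi^{\mu}\|_0+C\sum_{j\ge1}(2^j\mu)^{-l}\|\varphi^{2^j\mu}\|_0\le C\mu^kY(\varphi)+C\mu^{-1}\|\varphi\|_{-l}.
$$
Taking $\mu$ large, we get $Y(\varphi)\ge c\|\varphi\|_{-l}$ with $c>0$. By density, this holds for all free waves with data in the dual of $X$.

Now let $\calB\varphi\ge0$ on $(0,T)\times Z$, and put
$$
y(t)=\int_\R\int_{Z_0}\chi_0(t')\,\calB\varphi(t+t')=\sum_\lambda y_\lambda e^{i\lambda t}.
$$
The norm $\|\cdot\|_{-l}$ is invariant under time translations, so $y(t)\ge c\|\varphi\|_{-l}$ for $0<t<T-T_0-2$. On the other hand, $|y_\lambda|\le C_N|\lambda|^{-N}\|\varphi_\lambda\|_{L^2}$ for every $N$, because $\chi_0$ is smooth. As the frequencies stay away from $0$, the integral of $y$ over any interval is at most $C\|\varphi\|_{-l}$. If $T>T_0+2+C/c$, it follows that $\varphi=0$.
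\end{proof}

\begin{thebibliography}{99}

\bibitem{Allibert} B. Allibert, Contr\^ole analytique de l'\'equation des ondes et de l'\'equation de Schr\"odinger sur des surfaces de r\'evolution, \emph{Comm. Partial Differential Equations} 23 (1998), 1493--1556.

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

\bibitem{Brammer} R. F. Brammer, Controllability in linear autonomous systems with positive controllers, \emph{SIAM J. Control} 10 (1972), 339--353.

\bibitem{BG} N. Burq and P. G\'erard, Condition n\'ecessaire et suffisante pour la contr\^olabilit\'e exacte des ondes, \emph{C. R. Acad. Sci. Paris S\'er. I} 325 (1997), 749--752.

\bibitem{CCG} F. Cakoni, D. Colton and D. Gintides, The interior transmission eigenvalue problem, \emph{SIAM J. Math. Anal.} 42 (2010), 2912--2921.

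\bibitem{El} Y. El Gantouh, Boundary approximate controllability under positivity constraints of linear systems, arXiv preprint, October 2022.

\bibitem{Har15} A. Haraux, Some simple problems for the next generations, arXiv:1512.06540.

\bibitem{Har26} A. Haraux, Uniform oscillation properties of almost periodic functions, arXiv:2610.06515.

\bibitem{HK} A. Haraux and V. Komornik, Oscillations of anharmonic Fourier series and the wave equation, \emph{Rev. Mat. Iberoamericana} 1 (1985), no. 4, 57--77.

\bibitem{Hor71} L. H\"ormander, Uniqueness theorems and wave front sets for solutions of linear differential equations with analytic coefficients, \emph{Comm. Pure Appl. Math.} 24 (1971), 671--704.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators}, Vols. I and III, Springer, 1983 and 1985.

\bibitem{KN} T. Kotake and M. S. Narasimhan, Regularity theorems for fractional powers of a linear elliptic operator, \emph{Bull. Soc. Math. France} 90 (1962), 449--471.

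\bibitem{Lax} P. D. Lax, A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations, \emph{Comm. Pure Appl. Math.} 9 (1956), 747--766.

\bibitem{Lebeau} G. Lebeau, Contr\^ole analytique I: estimations a priori, \emph{Duke Math. J.} 68 (1992), 1--30.

\bibitem{LLTT} J. Le Rousseau, G. Lebeau, P. Terpolilli and E. Tr\'elat, Geometric control condition for the wave equation with a time-dependent observation domain, \emph{Anal. PDE} 10 (2017), 983--1015.

\bibitem{Pazy} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, 1983.

\bibitem{PZ} D. Pighin and E. Zuazua, Controllability under positivity constraints of multi-d wave equations, arXiv:1804.02151.

\bibitem{Ralston} J. V. Ralston, Solutions of the wave equation with localized energy, \emph{Comm. Pure Appl. Math.} 22 (1969), 807--823.

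\bibitem{SV} Yu. Safarov and D. Vassiliev, \emph{The Asymptotic Distribution of Eigenvalues of Partial Differential Operators}, American Mathematical Society, 1997.

\bibitem{Schapira} P. Schapira, Propagation at the boundary and reflection of analytic singularities of solutions of linear partial differential equations I, \emph{Publ. Res. Inst. Math. Sci.} 12, Suppl. (1977), 441--453.

\bibitem{Sjostrand} J. Sj\"ostrand, Propagation of analytic singularities for second order Dirichlet problems, \emph{Comm. Partial Differential Equations} 5 (1980), 41--94.

\bibitem{Son} N. K. Son, A unified approach to constrained approximate controllability for the heat equations and the retarded equations, \emph{J. Math. Anal. Appl.} 150 (1990), 1--19.

\bibitem{Tataru} D. Tataru, Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem, \emph{Comm. Partial Differential Equations} 20 (1995), 855--884.

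\end{thebibliography}

\end{document}
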